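# Recovery of Bounded Public Trust: A Sharp Threshold between Stability and Undecidability in Networks of Identical Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Lai, Liang, and Huang (2026) couple Friedkin–Johnsen trust dynamics to a self-exciting controversy intensity. Their unconstrained linear system recovers exactly when its Jacobian has spectral radius below one. Trust, however, lives on a bounded scale. We clip trust to that scale and ask which shocks dissipate.

For memory persistence $c\in(0,1)$ and negative-feedback strength $q\in(0,1)$, we find an explicit susceptibility threshold $a_*(q,c)$. If every agent lies below its threshold, every fixed network recovers from every shock. For identical agents with susceptibility $a$ and an interior equilibrium, the threshold is sharp in a strong sense. Whenever $a>a_*$ and $ac+q<1$, with computable parameters, there is a single directed network with a stable Jacobian for which no algorithm can decide whether a given rational shock dissipates. When $ac+q\ge1$, no network of these agents is stable. On undirected networks of these agents, the spectral criterion remains exact.

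The undecidability theorem extends to every computable linear agent with a clipped output state that is stable alone and in consensus and has a nondegenerate peak gain above one.

## 1 Introduction

A theory of institutional resilience should say whether a loss of public trust will fade or persist. Lai, Liang, and Huang (2026) study this question for AI governance in an affine model, where the answer is the criterion $\rho(J_{2n})<1$ and the size of the shock is irrelevant. They note that the interpretation holds only while trust stays inside its declared range, and they list saturation and shock-induced tipping among the effects left out.

These omissions matter for large shocks, which drive some people to the end of the trust scale. One would like a corrected criterion that accounts for the bound. We show that, for identical agents, either no information about the network is needed, or no algorithm can classify the shocks even with complete information. Apart from one boundary value, the two cases cover all computable parameters in our range.

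Our contributions are as follows.

- **Guaranteed recovery.** Below an explicit susceptibility threshold, bounded trust recovers from every shock on every fixed network. Agents may be heterogeneous (Theorem 1).
- **Undecidability above the same threshold.** For identical agents with an interior equilibrium and computable parameters, recovery is undecidable on some fixed network whenever $a>a_*$ and $ac+q<1$. This network has a unique equilibrium and satisfies $\rho(J_{2n})<1$ (Theorem 2).
- **The role of reciprocity.** For identical agents with an interior equilibrium on an undirected network, $\rho(J_{2n})<1$ is equivalent to recovery from every shock (Theorem 3).
- **A general mechanism.** Theorem 2 follows from a result about arbitrary clipped linear agents, under two conditions on their linear response (Theorem 4).

## 2 Related Work

### 2.1 Coupled Trust–Event Dynamics

The baseline model combines the opinion dynamics of Friedkin and Johnsen (1990) with an intensity recursion modeled on Hawkes (1971). Theorem S1 of Lai, Liang, and Huang (2026) bounds the effect of topology on the spectral radius when memory dominates. For identical linear agents, the reduction of network stability to a transfer function and the eigenvalues of the coupling matrix is standard (Fax and Murray 2004). That reduction suggests the value of our threshold, but it does not control orbits that saturate.

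### 2.2 Stability under Saturation

Linear stability need not survive saturation, even in second-order discrete-time loops (Heath, Carrasco, and de la Sen 2015). Sabău (2026) gives a recent counterexample to a spectral conjecture for linear-threshold networks. Our positive results use the multiplier method of Zames and Falb (1968), in the rearrangement form of Willems and Brockett (1968). That method can fail on stable systems (Kharitenko 2026). Here we find explicit multipliers that reach the exact thresholds.

### 2.3 Emergent Dynamics and Computation

Smale (1976) showed that diffusion can make stable cells oscillate, and Chua (2005) proposed local amplification as the general source of such complexity. Nijholt et al. (2023) give conditions under which a suitable diffusive coupling produces chaos.

Undecidability is known for piecewise affine maps (Moore 1990) and saturated neural networks (Siegelmann and Sontag 1995). Blondel et al. (2001) prove it for global stability of saturated linear systems. Graça and Zhong (2023) construct sinks with robustly noncomputable basins, and a recent preprint constructs a Turing-universal reaction–diffusion system (arXiv:2612.19500).

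The results on saturated networks are closest to ours. They choose signed weights and biases freely. We are given the agent and may choose only nonnegative averaging weights, and the construction must work arbitrarily close to a regime of guaranteed recovery.

We borrow three ideas. Kilian and Siegelmann (1996) encode counters by waiting times and exponentially small signals. Asarin, Maler, and Pnueli (1995) compute with piecewise constant rates. Funahashi and Nakamura (1993) realize flows through neural approximation.

## 3 Model

### 3.1 Trust Update Equation

Let $T_t\in[0,2]^n$ be trust and $S_t\in[0,\infty)^n$ perceived controversy. With $\Pi$ the coordinatewise projection onto $[0,2]$,

$$T_{t+1}=\Pi\big(AWT_t+(I-A)T^\circ+BS_t\big).\tag{1}$$

Here $A=\operatorname{diag}(a_i)$ contains the susceptibilities, $W$ is the influence matrix, $T^\circ$ is inherent trust, and $B=\operatorname{diag}(b_i)$ contains the reactivities. The projection is our only change to the baseline.

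### 3.2 Controversy Intensity Update Equation

Eliminating the memory variable from the baseline recursion gives

$$S_{t+1}=cS_t+\alpha T_t+(1-\gamma)\boldsymbol\mu,\qquad c=\gamma+\beta,\tag{2}$$

where $\gamma$ is the memory factor, $\beta$ is self-excitation, and $\boldsymbol\mu$ is the baseline rate. Write $q_i=\alpha|b_i|$.

**A1 (Fixed Topology).** $W$ is constant and row-stochastic. Self-weights are allowed.

**A2 (Parameter Range).** $0<a_i<1$, $b_i<0$, $\alpha>0$, $\mu_i>0$, $0<\gamma\le c<1$, and $q_i<1$.

**A3 (Identical Agents; assumed only where stated).** All agents share $a,b,T^\circ,\mu$, and

$$\tau=\frac{(1-a)T^\circ-|b|(1-\gamma)\mu/(1-c)}{1-a+q/(1-c)}\in(0,2).$$

A *shock* is an initial state in $[0,2]^n\times[0,\infty)^n$. The system *recovers* from it if the orbit converges to equilibrium. A network is *undirected* if $\pi_iW_{ij}=\pi_jW_{ji}$ for some $\pi_i>0$, that is, if $W$ is the row normalization of a symmetric matrix.

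## 4 Theoretical Analysis

### 4.1 Equilibrium Analysis

Every sufficiently large box $[0,2]^n\times[0,\bar S]^n$ is invariant. Orbits are therefore bounded, and Brouwer's theorem gives an equilibrium $(T^*,S^*)$. Put $x=T-T^*$ and $y_i=|b_i|(S_i-S_i^*)$. Then

$$x_{i,t+1}=\phi_i\big(a_i(Wx_t)_i-y_{i,t}\big),\qquad y_{i,t+1}=cy_{i,t}+q_ix_{i,t},\tag{3}$$

where $\phi_i$ is nondecreasing and $1$-Lipschitz, and $\phi_i(0)=0$.

The equilibrium is unique. A second one would satisfy $y_i=q_ix_i/(1-c)$. At an index maximizing $|x_i|$, say with $x_i>0$, Eq. (3) would give $x_i\le a_i(Wx)_i-y_i<x_i$.

Under A3, $T^*=\tau\mathbf1$ for every $W$. Near equilibrium the projection is inactive, and the Jacobian is that of the baseline:

$$J_{2n}=\begin{bmatrix}AW&B\\ \alpha I&cI\end{bmatrix}.$$

Its spectrum is the union, over the eigenvalues $\lambda$ of $W$, of the spectra of

$$\mathsf A_\lambda=\begin{bmatrix}a\lambda&-1\\ q&c\end{bmatrix}.\tag{4}$$

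For real $\lambda\in[-1,1]$, the characteristic polynomial $(z-a\lambda)(z-c)+q$ is positive at $z=\pm1$. Hence $\rho(\mathsf A_\lambda)<1$ for all such $\lambda$ when $ac+q<1$.

### 4.2 Stability Analysis

Define

$$a_*(q,c)=\sqrt{(1-q)\left(1-\frac{2q}{1+\sqrt{1-c^2(1-q)}}\right)}.\tag{5}$$

> **Theorem 1 (Recovery on Every Network).** Assume A1–A2. If $a_i<a_*(q_i,c)$ for every $i$, the system recovers from every shock.

Since $0<a_*<1-q$, the range of susceptibilities in the next theorem is nonempty for every $q$ and $c$.

> **Theorem 2 (Undecidable Recovery).** Assume A2–A3, $a>a_*(q,c)$, and $ac+q<1$. Let $\mathcal E\subseteq\mathbb N$ be recursively enumerable. There are a row-stochastic matrix $W$ with positive rational entries and rational shocks $X^{(0)},X^{(1)},\dots$ such that:
>
> 1. $\rho(J_{2n})<1$.
> 2. If $k\in\mathcal E$, the system recovers from every shock in some neighborhood of $X^{(k)}$.
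> 3. If $k\notin\mathcal E$, it recovers from no shock in some neighborhood of $X^{(k)}$.
>
> If $a,q,c$ are computable, so is $k\mapsto X^{(k)}$. Taking $\mathcal E$ to be the halting set then gives one fixed network on which recovery from rational shocks is undecidable.

> **Theorem 3 (Consensus Boundary and Undirected Networks).** Assume A1–A3.
>
> 1. If $ac+q\ge1$, then $\rho(J_{2n})\ge1$, and recovery fails for every shock that puts all agents in the same nonequilibrium state.
> 2. If $ac+q<1$ and the network is undirected, then $\rho(J_{2n})<1$ and the system recovers from every shock.

Theorems 1 and 3 are proved in Appendix A.

### 4.3 Relaxing the Agent Model

Consider identical agents with states $\xi_i$ of any finite dimension:

$$\xi_{i,t+1}=\operatorname{clip}\big(\mathsf A_0\xi_{i,t}+\mathsf b\,(Wx_t)_i\big),\qquad x_i=e_1^\top\xi_i.\tag{6}$$

The map $\operatorname{clip}$ projects the first coordinate onto a compact interval with $0$ in its interior and leaves the others unchanged. Put

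$$\mathsf A_\lambda=\mathsf A_0+\lambda\mathsf be_1^\top,\qquad G(z)=e_1^\top(zI-\mathsf A_0)^{-1}\mathsf b,\qquad J=I\otimes\mathsf A_0+W\otimes\mathsf be_1^\top .$$

> **Theorem 4 (Resonant Agents Are Universal).** Suppose that:
>
> 1. $\rho(\mathsf A_0)<1$ and $\rho(\mathsf A_1)<1$.
> 2. $\max_{|z|=1}|G(z)|>1$, and the maximum is attained at a point $z_*$ whose complex value $G(z_*)$ occurs nowhere else on the unit circle.
>
> Then the conclusions of Theorem 2 hold for (6), with Jacobian $J$ and with recovery meaning convergence to $0$. The initial states are computable from $k$ if $\mathsf A_0$ and $\mathsf b$ are computable.

The trust model (4) has $\mathsf b=ae_1$ and $G(z)=a/(z+q/(z-c))$. Condition 1 was checked above. Eq. (A.1) gives $\max|G|=a/a_*$. Two points of the circle with the same peak value $1/\lambda$ would be two unimodular eigenvalues of $\mathsf A_\lambda$, contradicting $|\det\mathsf A_\lambda|\le ac+q<1$. Thus Theorem 2 follows from Theorem 4 once the initial states are shown to be admissible shocks, which we do in Appendix D.

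**Idea of the proof.** Groups of agents hold a resonant oscillation. Other agents amplify it until it just crosses the bound, once per long period. The clipped amounts feed back and steer the oscillation amplitudes.

This realizes a chosen vector field only approximately, which is not enough for an unbounded computation. We therefore store data in the difference between two identical subnetworks, where all errors are relative to the size of that difference. Its logarithm behaves like an hourglass that can fill or drain. Counters are encoded by ratios of draining times. These times grow geometrically, so the errors in their ratios are summable. If the machine halts, the oscillation drops below the bound and the stable linear dynamics take over.

## 5 Numerical Illustration

The following values come directly from Eq. (5).

| $c$ | $q$ | Every network recovers | Some network has undecidable recovery | No network is stable |
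|---|---|---|---|---|
| 0.9 | 0.025 | $a<a_*\approx0.970$ | $a_*<a<1$ | never |
| 0.5 | 0.3 | $a<a_*\approx0.693$ | $a_*<a<1$ | never |
| 0.9 | 0.3 | $a<a_*\approx0.668$ | $a_*<a<7/9$ | $a\ge7/9$ |
| 0.5 | 0.6 | $a<a_*\approx0.392$ | $a_*<a<0.8$ | $a\ge0.8$ |

*Table 1: Regimes under A3, for computable $a$.*

The experiments of Lai, Liang, and Huang use $a_i\le0.9$ and $q_i\le0.025$, for which $a_*>0.96$. Whenever those parameters satisfy A2, Theorem 1 guarantees recovery of the bounded model on every network.

## 6 Discussion

### 6.1 Three Structural Implications

**Implication 1: Permanent disruption needs no second equilibrium.** In Theorem 2, an open set of shocks produces lasting oscillation although the equilibrium is unique and locally stable. No parameter changes during the process.

**Implication 2: The spectral gap does not bound recovery time.** The orbit of $X^{(k)}$ stays a fixed distance from equilibrium until the simulated machine halts. For the halting set, the finite recovery times therefore have no computable bound in $k$.

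**Implication 3: Reciprocity restores the spectral test.** The agents of Theorem 2 recover from every shock when placed on any undirected network.

### 6.2 Limitations

Theorems 2 and 4 concern hard clipping and noiseless dynamics. Their networks are large and engineered, and certain weights must be exactly equal. The neighborhoods depend on $k$. These theorems exclude a general decision procedure but make no claim about typical or empirical networks. We do not treat $a=a_*$.

### 6.3 Future Directions

Our undecidable question concerns a given shock. We leave open whether one can decide, from $W$, that the system recovers from *all* shocks. Smooth saturation above the threshold and heterogeneous agents on undirected networks also remain to be studied.

## Appendix A: Proofs of Theorems 1 and 3

Auxiliary notation in this appendix is local to it.

**Step 1: The resonance identity.** Put

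$$L(z)=1+\frac{q}{z(z-c)},\quad D=\sqrt{1-c^2(1-q)},\quad e=\frac{c(1-q)}{1+D},\quad l=\frac{qe}{D}.$$

Then $ce=1-D$ and $a_*^2=1-q-2qe/c$. Since $D>\sqrt q$, we have $0<e<1-\sqrt q$ and $0<l<\sqrt q-q$. For $|z|=1$ and $w=z+z^{-1}$,

$$|L(z)|^2-a_*^2=\frac{q\,(w-c-e)^2}{|z-c|^2}.\tag{A.1}$$

To verify this, multiply by $|z-c|^2=1+c^2-cw$ and use

$$|z^2-cz+q|^2=qw^2-c(1+q)w+(1-q)^2+c^2 .$$

The coefficients of $w$ agree by the formula for $a_*^2$. The constant terms agree because $(1-ce)^2=D^2$. As $0<c+e<2$, it follows that $\min_{|z|=1}|L|=a_*$.

**Step 2: A multiplier.** Call a real Laurent polynomial $M$ *admissible* if its nonconstant coefficients are nonpositive and $M(1)\ge0$. The polynomial $M=1-q+le-lz$ is admissible. Expanding and using $l(1-ce)=qe$ gives

$$L-M=\frac{(q+lz)(w-c-e)}{z-c}.$$

Since $q+l<\sqrt q$, Eq. (A.1) yields

$$|L|^2-|L-M|^2\ge a_*^2\quad\text{on }|z|=1.\tag{A.2}$$

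**Step 3: Truncation.** Along an orbit of (3), let $n_{i,t+1}=a_i(Wx_t)_i-y_{i,t}-x_{i,t+1}$. Let $\tilde x_i,\tilde n_i\in\ell^2(\mathbb Z)$ agree with $x_i,n_i$ at times $1,\dots,N$ and vanish elsewhere. Let $z$ act as the shift $(zx)_t=x_{t+1}$.

Both $x_{i,t+1}$ and $n_{i,t+1}$ are nondecreasing functions of the argument of $\phi_i$, and both vanish when it does. Thus $\langle\tilde n_i,\tilde x_i\rangle\ge0$. The rearrangement inequality, applied on a long cycle padded with zeros, gives $\langle\tilde n_i,z^k\tilde x_i\rangle\le\langle\tilde n_i,\tilde x_i\rangle$ for every $k$. Consequently

$$\langle\tilde n_i,M\tilde x_i\rangle\ge0\quad\text{for every admissible }M.\tag{A.3}$$

Solving the recursion for $y_i$ gives

$$L_i\tilde x_i+\tilde n_i=a_iz^{-1}(W\tilde x)_i+\mathrm{err}_i,\qquad\|\mathrm{err}_i\|\le C,\tag{A.4}$$

with $C$ independent of $N$. Indeed, the orbit is bounded, and the error is zero for $t\le0$, $O(c^t)$ for $1\le t\le N$, and $O(c^{t-N})$ afterward.

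**Step 4: Proof of Theorem 1.** Drop the index $i$. By (A.3), completion of the square, Parseval's identity, and (A.2),

$$\begin{aligned}\|L\tilde x+\tilde n\|^2&\ge\|L\tilde x\|^2+2\langle(L-M)\tilde x,\tilde n\rangle+\|\tilde n\|^2\\&\ge\|L\tilde x\|^2-\|(L-M)\tilde x\|^2\ \ge\ a_*^2\|\tilde x\|^2 .\end{aligned}$$

Hence $a_*(q_i,c)\|\tilde x_i\|\le a_i\max_j\|\tilde x_j\|+C$. Taking a maximizing $i$ bounds all these norms independently of $N$. So $x_t\to0$, and then $y_t\to0$. ∎

**Step 5: Proof of Theorem 3(1).** The matrix $\mathsf A_1$ has determinant at least $1$ and trace in $(0,2)$. Its eigenvalues are therefore conjugate, with modulus at least $1$. Uniform states remain uniform, and among them only $0$ maps to $0$ under (3). A nonzero uniform orbit converging to $0$ would eventually be a nonzero orbit of $\mathsf A_1$, which is impossible. ∎

**Step 6: Proof of Theorem 3(2).** The matrix $W$ is self-adjoint for the weights $\pi$, so its spectrum lies in $[-1,1]$ and $\rho(J_{2n})<1$. Set $m=(a+c)/(1+q+ac)\in(0,1)$ and

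$$M=(z-c)\big((c+m)z^{-1}-cm-mz\big)=c+m+c^2m-c(c+m)z^{-1}-mz^2 .$$

Since $M(1)=c(1-c)(1-m)>0$, both $M$ and its adjoint $M^*$ are admissible. For $|z|=1$, $u=\operatorname{Re}z$, and real $s$, the real part of $M(L-sz^{-1})$ is

$$f_s(u)=c(u-m)\big((1+q+cs)u-c-s\big)+(c+2m)(1-q-cs)(1-u^2).$$

We claim that $f_s>0$ on $[-1,1]$ for $|s|\le a$. It is affine in $s$, so the endpoints suffice. For $s=a$, the first term is a positive multiple of $(u-m)^2$, and the claim follows.

For $s=-a$, put $\varpi=1+q-ac$ and $m'=(c-a)/\varpi\in(-1,1)$. The first term is $c\varpi(u-m)(u-m')$, and

$$0<\frac{m-m'}2=\frac{a(1+q-c^2)}{\varpi(1+q+ac)}\le\frac a\varpi .$$

Because $1-q+ac>2ac$, it suffices to show that, for $m'<u<m$,

$$\varpi(m-u)(u-m')\le2a(c+2m)(1-u^2).\tag{A.5}$$

- Suppose $c+2m\ge\frac12$. The identity $\frac2{1-u^2}=\frac1{1-u}+\frac1{1+u}$ gives $\frac{(m-u)(u-m')}{1-u^2}\le\frac{m-m'}2$, which proves (A.5).
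- Otherwise $a+c<2m<\frac12$, so $\varpi>\frac{15}{16}$ and $|u|<\frac8{15}$. The left side of (A.5) is at most $a^2/\varpi<1.1a^2$, and the right side exceeds $1.4a^2$.

Now pair (A.4) with $\pi_iM^*\tilde x_i$, sum over $i$, and apply (A.3). Diagonalizing $W$ gives $(\min_{s,u}f_s(u))\,\|\tilde x\|_\pi^2\le C'\|\tilde x\|_\pi$, with $C'$ independent of $N$. Recovery follows as in Step 4. ∎

## Appendix B: The Controller and Its Vector Field

Appendices B–D prove Theorem 4. We use three classical results.

- **Counter machines** (Minsky 1967). For each recursively enumerable $\mathcal E$, some machine with $C\ge2$ counters halts from $(k,0,\dots,0)$ exactly when $k\in\mathcal E$. Its instructions increment a counter, decrement a positive counter, branch on zero, or halt. We may assume its first instruction is not a halt.
- **Approximation** (Cybenko 1989). Let $\varsigma(u)=u_+-(u-1)_+$. Linear combinations of functions $\varsigma(\text{affine})$ are uniformly dense in the continuous functions on a compact box.
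- **Invariant cones** (Vandergraft 1968). Let $\mathcal K$ be a closed, convex, pointed cone with interior. If a matrix maps $\mathcal K\setminus\{0\}$ into the interior, its spectral radius is a positive eigenvalue, with a left eigenvector that is strictly positive on $\mathcal K\setminus\{0\}$.

**Step 1: A finite controller.** Give each counter three *registers*, called O, D, and I. At any moment a register is in one of three modes: *fill* (0), *slow drain* (1), or *fast drain* (2). A draining register can emit a *signal*.

One instruction is executed in a *round* of $2C$ passes: a forward pass for each counter in order, then a return pass for each in the same order. A pass consists of one signal from each register of its counter. During a pass, the registers of that counter that have not yet signaled drain, and all other registers fill.

Draining is fast, with one exception. In the forward pass of a counter being incremented (decremented), register I (register D) drains slowly once O has signaled. A branch treats its counter as zero if I signaled before D in that counter's forward pass.

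A controller state records the instruction and the signals received so far in the round. There is also a terminal state $\mathrm{halt}$, in which all registers fill. Let $\mathcal S$ be this finite set of states. For each register $j$ that drains in state $i$, its signal defines one edge $i\xrightarrow{j}i'$. The graph has no cycles of length one or two. Register $j$ fills in $i'$, because consecutive passes concern different counters.

**Step 2: The vector field.** The variables are a supply level $r$, a phase $\vartheta$, one variable $s_i$ per controller state, and two variables $v_j^\pm$ per register. Put $v_j=v_j^+-v_j^-$. With empty maxima equal to zero, define

$$\Phi_i=\min\Big\{\max\Big\{\varsigma(10s_i-1),\ \max_{i'\xrightarrow{j}i}\min\{\varsigma(10s_{i'}-1),\varsigma(v_j-1)\}\Big\},\ 1-\max_{i\to i'}\varsigma(10s_{i'}-3)\Big\}.$$

Thus a state is switched on by a predecessor together with a signal, sustains itself, and is switched off by a successor.

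Let $\eta_s=1/(100|\mathcal S|)$. Consider the recursion $s\mapsto s+\epsilon(K(\Phi-s)+e)$ with $|e|\le2$ and $\Phi\in[0,1]$, counting each step as time $\epsilon$. Fix $K\ge4/\eta_s$ so large that the following holds for all small $\epsilon$.

> **(T)** The interval $[-\eta_s,1+\eta_s]$ is invariant. While $\Phi$ is constantly $0$ or constantly $1$, the distance $|s-\Phi|$ decreases until it is at most $\eta_s$, does so within time $1/300$, and then stays at most $\eta_s$.

This is possible because a distance above $\eta_s$ contracts by a factor $1-\epsilon K/2$ per step.

Put $\sigma_{j0}=\frac14$. For $\iota=1,2$, put $\sigma_{j\iota}=\frac12\sum_i s_i-\frac14$, summing over the states in which $j$ has mode $\iota$. With $(\upsilon_0,\upsilon_1,\upsilon_2)=(1,6,7)$, define

$$\begin{aligned}
\dot r&=-1+2\varsigma(r+2)-2\varsigma(r)-2\varsigma(r+20s_{\rm halt}-10),\\
\dot\vartheta&=\varsigma(\nu r-\vartheta)-\varsigma(\nu r+\vartheta),\\
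\dot v_j^\pm&=-6v_j^\pm+100\textstyle\sum_{\iota=0}^2\upsilon_\iota\,\varsigma(\nu r+\sigma_{j\iota}\pm v_j/200),\\
\dot s_i&=-6s_i+\textstyle\sum\text{const}\cdot\varsigma\big(\nu r+\text{affine}(s,v)\big).
\end{aligned}\tag{B.1}$$

Choose the last sum by Cybenko's theorem, and then $\nu\in(0,1/300]$, so that $\dot s_i$ is within $1$ of $K(\Phi_i-s_i)$ on the *working region* $|r|\le3$, $|s_i|\le2$, $|v_j|\le4$.

**Step 3: Normal form and bounds.** List the $s_i$ and $v_j^\pm$ as $w_1,\dots,w_N$, and write $\mathbf w=(r,\vartheta,w)$. Expand each occurrence of $\varsigma$ into its own lower and upper positive part, rescaled so that $r$ has coefficient one. Then (B.1) is a field $\mathcal V$ of the form

$$\dot r=-1+\sum_gf_{rg}(\ell_g)_+,\qquad\dot\vartheta=\sum_gf_{\vartheta g}(\ell_g)_+,\qquad\dot w_l=-6w_l+\sum_gf_{lg}(\ell_g)_+,$$

$$\ell_g=r+\kappa_g+\kappa_{g0}\vartheta+\sum_l\kappa_{gl}w_l .$$

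Since $\varsigma$ is bounded, there is $D_0\ge2$ such that $|\dot w_l+6w_l|\le6D_0-1$ everywhere. Choose $M\ge3$ so that every $\ell_g\le-1$ when $r\le-M$, $|\vartheta|\le2$, and $|w|_\infty\le D_0$. Set

$$\mathcal B=\{-M-1\le r\le2,\ |\vartheta|\le2,\ |w|_\infty\le D_0\},\qquad\bar\ell=1+\max_{g,\,\mathcal B}|\ell_g|,\qquad\eta=\frac1{100M}.$$

Nothing so far depends on the agent.

## Appendix C: Construction of the Network

Rescale the agent's state, possibly by a negative factor, so that the clipping interval contains $[-1,1]$ and has upper endpoint $1$. We choose a large period $p$, then a small $\delta$, then a small $\epsilon$. Terms $O(\delta^k)$ are uniform in $\epsilon$. Terms $O(\epsilon^k)$ and $o(1)$ refer to $\epsilon\to0$ with $p$ and $\delta$ fixed.

**Step 1: The frequency.** We have $\det(zI-\mathsf A_\lambda)=\det(zI-\mathsf A_0)(1-\lambda G(z))$. Put $G_*=|G(z_*)|$. The maximum principle gives $|G|<G_*$ outside the closed unit disk, so

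$$\rho(\mathsf A_\lambda)<1\quad\text{whenever }|\lambda|<1/G_*.\tag{C.1}$$

Hopf's boundary lemma, applied to $\operatorname{Re}(G/G(z_*))$, gives $G'(z_*)\ne0$. By condition 2, $z_*$ is therefore a simple eigenvalue of $\mathsf A_{1/G(z_*)}$, and the others lie in the open disk.

By continuity, there is an arc of nonreal points $z_0$ of the circle on which $\lambda=1/G(z_0)$ has the following properties:

- $z_0$ is a simple eigenvalue of $\mathsf A_\lambda$, and the others lie in the open disk. In particular, $\lambda$ is nonreal.
- $|\lambda|^2<1/G_*$.
- $\psi=e_1^\top(z_0I-\mathsf A_0)^{-1}e_1\ne0$. This excludes only finitely many points.

For each large odd prime $p$, the arc contains a primitive $p$th root of unity $z_0$. Fix one, with $\chi=\|\mathsf A_0^p\|\le10^{-3}$ small enough in terms of the constants of Appendix B.

Let $\mathsf r=\lambda(z_0I-\mathsf A_0)^{-1}\mathsf b$. This is a $z_0$-eigenvector of $\mathsf A_\lambda$ with $e_1^\top\mathsf r=1$. Let $\mathsf l$ be the left eigenvector with $\mathsf l\mathsf r=1$. Then $\mathsf l\mathsf b\ne0$, since $z_0$ is not an eigenvalue of $\mathsf A_0$.

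**Step 2: Cells and gates.** The network has one *anchor*, *cells* $0,\dots,N$ of $m$ agents each, and one *gate* agent for every index $g$. We first define a row-stochastic matrix $W_0$. The anchor listens only to itself, and every other agent assigns its unused weight to the anchor.

Let $m\ge3$ be odd and $\omega=e^{2\pi\mathrm i/m}$. Within each cell, agent $u$ gives agent $u'$ the weight

$$\frac1m\Big(1-\eta_0+2\operatorname{Re}\sum_{1\le k<m/2}\lambda^k\omega^{k(u-u')}\Big).$$

Choose $0<\eta_0<\frac{1-|\lambda|}{1+|\lambda|}$ with $\rho(\mathsf A_{1-\eta_0})<1$. The Poisson kernel is at least $\frac{1-|\lambda|}{1+|\lambda|}$, so these weights are positive for large $m$. The block has row sums $1-\eta_0$, and its other eigenvalues are $\lambda^k$ and $\bar\lambda^k$ for $1\le k<m/2$. Take $m$ also large enough to choose $h$ with $|\lambda|/\cos(\pi/m)<h<1$.

Every complex number $\kappa$ is a nonnegative combination of two adjacent $m$th roots of unity, with total weight at most $|\kappa|/\cos(\pi/m)$. We always use this representation. Put

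$$\Gamma_{g0}=1+\delta^2\kappa_g-\mathrm i\delta\kappa_{g0},\qquad\Gamma_{gl}=\delta\kappa_{gl}\quad(l\ge1).$$

Gate $g$ gives agent $u$ of cell $l$ the coefficient of $\omega^u$ in the representation of $\lambda\Gamma_{gl}/h$. These weights sum to less than one for small $\delta$, because $\sum_l|\Gamma_{gl}|=1+O(\delta)$.

For $\zeta\in\mathbb C^{N+1}$, let $V\zeta$ have entry $h\omega^u\zeta_l$ at agent $u$ of cell $l$, entry $(\Gamma\zeta)_g$ at gate $g$, and $0$ at the anchor. Let row $l$ of $F$ have entries $\omega^{-u}/(mh)$ on cell $l$ and zeros elsewhere. Then $W_0V=\lambda V$, $FW_0=\lambda F$, and $FV=I$.

The matrix $W_0$ is block triangular. By Step 1, its Jacobian $J_0$ has semisimple eigenvalues $z_0,\bar z_0$, each of multiplicity $N+1$, and all other eigenvalues in the open disk. The right and left $z_0$-eigenvectors are given by $R=V\otimes\mathsf r$ and $P_0=F\otimes\mathsf l$.

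**Step 3: Weak feedback.** Let $W=W_0+\epsilon W_1+O(\epsilon^2)$. In $W_1$, cell agents move weight from the anchor to cells and gates. By the representation above, the cell and gate columns of $FW_1$ can be arbitrary complex vectors.

Let $\mathcal Q$ be the Riesz projection of $J$ for its eigenvalues near $z_0$, and put $P=P_0\mathcal Q$. It depends analytically on $W$. Hence $PJ=ZP$, with

$$P=P_0+\epsilon P_1+O(\epsilon^2),\qquad Z=z_0I+\epsilon Z_1+O(\epsilon^2).$$

At first order,

$$P_1(J_0-z_0I)+P_0(W_1\otimes\mathsf be_1^\top)=Z_1P_0 .$$

Let $U$ be the inclusion of the gates' first coordinates. Multiply this identity by $R$. Separately, restrict it to one gate's coordinates, where $J_0$ acts as $\mathsf A_0$ and $P_0$ vanishes. We obtain

$$Z_1=(\mathsf l\mathsf b)\,FW_1V,\qquad(P_1U)_{\cdot g}=(\mathsf l\mathsf b)\,\psi\,(FW_1)_{\cdot g}.$$

Thus the gate columns of $W_1$ let us prescribe $\Psi=-2P_1U$. The columns of agent $0$ of each cell then let us prescribe $\Lambda=pz_0^{-1}Z_1$. Choose

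$$\Lambda=\operatorname{diag}(-\delta^2,-6,\dots,-6),\qquad\Psi_{0g}=f_{rg}+\mathrm if_{\vartheta g}/\delta,\qquad\Psi_{lg}=f_{lg}/\delta .$$

Then $Z^p=I+\epsilon\Lambda+O(\epsilon^2)$ has norm at most $1-\epsilon\delta^2/2$. The eigenvalues near $\bar z_0$ are conjugate to those of $Z$, and the rest stay inside the disk. Therefore $\rho(J)<1$.

**Step 4: Symmetry and rationality.** Each register has two matched halves. The half $\pm$ consists of the cell of $v_j^\pm$ and the six gates in its equation. By (B.1) and our fixed representation rule, $W_0$ and $W_0+\epsilon W_1$ have the following property.

> **(S)** Matched agents give equal weights to each agent outside their register. The weights inside a register have block form $\begin{bmatrix}W'&W''\\W''&W'\end{bmatrix}$, with the same blocks for all registers.

Together with unit row sums, these conditions define a rational affine space containing the uniform matrix. We may therefore choose the $O(\epsilon^2)$ term so that $W$ is positive, rational, and row-stochastic, and satisfies (S).

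**Step 5: One period.** For a network state $X$, put

$$\zeta=2PX,\qquad Y=X-2\operatorname{Re}(RP_0X).$$

These are linear coordinates. The vector $Y$ lies in the stable subspace of $J_0$, and $X=\operatorname{Re}(R\zeta)+Y+O(\epsilon)$. If $X'=J^pX-Ud$, then

$$\begin{aligned}\zeta'&=\zeta+\epsilon(\Lambda\zeta+\Psi d)+O(\epsilon^2),\\ Y'&=J_0^pY-Ud+O(\epsilon),\\ U^\top J^pX&=\operatorname{Re}(\Gamma\zeta)+U^\top J_0^pY+O(\epsilon).\end{aligned}\tag{C.2}$$

Each remainder is a linear function of $(X,d)$ with operator norm of the stated order.

Split $Y$ into its gate components $Y^g$ and the remaining part $Y^{\rm c}$. The map $J_0^p$ strictly contracts $Y^{\rm c}$ in a suitable norm, and sends $Y^g$ to $\mathsf A_0^pY^g+O(\|Y^{\rm c}\|)$. Define real coordinates $\mathbf w$ and $\hat w$ by

$$\zeta_0=1+\delta^2r+\mathrm i\delta\vartheta,\qquad\zeta_l=\delta(w_l+\mathrm i\hat w_l).$$

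Call $X$ *tame* if $|\hat w|_\infty\le1$, $\|Y^{\rm c}\|\le\sqrt\epsilon$, and $|Y^g|\le2\bar\ell\delta^2$ for all $g$.

> **Lemma C1.** Let $X$ be tame with $\mathbf w\in\mathcal B$.
>
> (a) In the next $p$ steps, clipping can occur only at gates, at the last step. Gate $g$ is lowered by $d_g=\delta^2(\ell_g(\mathbf w)+e_g)_+$, where $|e_g|\le\eta$. The new state is tame, and $\mathbf w'=\mathbf w+\epsilon(\mathcal V(\mathbf w)+e)$ with $|e|_\infty\le\eta$.
>
> (b) If $r\le-M$, the orbit converges to $0$.

**Proof.** Direct multiplication gives

$$(\Gamma\zeta)_g=1+O(\delta),\qquad\operatorname{Re}(\Gamma\zeta)_g=1+\delta^2\ell_g(\mathbf w)+O(\delta^4).$$

Follow the linear orbit for $1\le t\le p$. The anchor's output is $o(1)$, cell outputs have modulus at most $h+O(\delta)+o(1)$, and gate outputs are $\operatorname{Re}z_0^t+O(\delta)+o(1)$. Since $p$ is odd, $|\operatorname{Re}z_0^t|\le\cos(\pi/p)$ for $0<t<p$. So only the stated clipping can occur.

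By (C.2), the clipped amount has the stated form, with $|e_g|\le2\chi\bar\ell+O(\delta^2)+o(1)$. Substitution in the first line of (C.2) gives the update of $\mathbf w$, with error at most a constant from Appendix B times $\max_g|e_g|$, plus $O(\delta^2)+o(1)$. Both errors are below $\eta$ by our order of choices.

Tameness persists because $\hat w'=(1-6\epsilon)\hat w+O(\epsilon^2)$, the part $Y^{\rm c}$ contracts up to $O(\epsilon)$, and $|Y'^g|\le(2\chi+1)\bar\ell\delta^2+o(1)$. This proves (a).

For (b), follow the linear orbit forever. By the contraction bounds, its coordinates after $k$ periods are $(I+\epsilon\Lambda)^k\zeta+O(\epsilon)$ and $J_0^{kp}Y+O(\epsilon)$, uniformly in $k$. The vector $(I+\epsilon\Lambda)^k\zeta$ is obtained by shrinking $w,\hat w$ by a factor in $(0,1]$, and then shrinking the whole vector by another such factor. The first operation preserves $\ell_g\le-1$.

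Thus, at positive multiples of $p$, gate outputs exceed $-1$ and are at most

$$1-\delta^2+2\chi\bar\ell\delta^2+O(\delta^4)+o(1)<1 .$$

The modulus bounds from (a) cover all other outputs and times. No clipping occurs, so the true orbit is the linear orbit, which converges. ∎

From now on, one period counts as $\epsilon$ units of time.

**Step 6: Registers.** Let $\Delta_j$ be the difference between the states of the two halves of register $j$.

Call a tame state *regular* if $\mathbf w$ lies in $\mathcal B$ and in the working region, every $s_i\in[-\eta_s,1+\eta_s]$, and at most two of the $s_i$ exceed $\eta_s$. Controller state $i$ is *in force* if, in addition, $s_i\ge1-\eta_s$ and all other $s_{i'}\le\frac14$.

> **Lemma C2.** There are a cone $\mathcal K$ with interior and numbers $\varrho_0,\varrho_1,\varrho_2$, within $0.1$ of $-5,1,2$ respectively and **the same for all registers**, with the following properties.
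>
> (a) At a regular state with $\Delta_j\in\mathcal K\setminus\{0\}$, we have $v_j>0$ and $\Delta_j'\in\operatorname{int}\mathcal K$. The rate $\epsilon^{-1}\log(v_j'/v_j)$ lies in $[-5.1,8.1]$.
>
> (b) If, moreover, the state in force gives $j$ mode $\iota=0,1,2$, this rate is within $0.1$ of $-5,1,2$ respectively. Over any such stretch of duration $t$, $\log v_j$ changes by $\varrho_\iota t$, up to an error bounded independently of $t$ and the orbit.

**Proof.** Drop $j$ and write $\Delta=\mathcal DX$. By (S), $\mathcal DJ=\widehat J\mathcal D$, where $\widehat J$ is the Jacobian associated with $W'-W''$. The same holds for $J_0$. Hence $\mathcal D$ also intertwines resolvents and Riesz projections.

The difference of the two cells' rows of $P_0$ factors through $\mathcal D$. It follows that $v$, the difference $\hat v$ of the two $\hat w$-coordinates, and $\mathcal DY$ depend only on $\Delta$. They form linear coordinates for $\Delta$, the same for every register.

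Subtract matched rows in (C.2). Every term other than the remainder depends only on $\Delta$ and the differences $d^+-d^-$ of matched clipped amounts. So the remainder does too. **All errors are therefore relative to $|\Delta|+|d^+-d^-|$**, however small this is.

Put $\gamma_0=\delta^2/(100\nu)$ and

$$\mathcal K=\big\{|\hat v|\le v,\quad\|\mathcal DY^{\rm c}\|\le\sqrt\epsilon\,v,\quad|\mathcal DY^g|\le2\gamma_0v\ \text{ for each gate pair}\big\},$$

using a contracting norm for the cell part. On $\mathcal K$ we have $|\Delta|=O(v)$.

Before clipping, matched gates differ by $\gamma_0v(1+e)$, with $|e|\le2\chi+o(1)\le0.003$. Their clipped amounts differ by $\theta$ times this quantity, where $\theta\in[0,1]$ is a secant slope of the positive part.

At a regular state, $|\nu r\pm v/200|\le0.03$ and $\sigma_{j\iota}\le0.76$. By Lemma C1(a), the three upper gate pairs do not clip, so they have $\theta=0$. Both gates of the lower pair for $\iota=0$ clip, so that pair has $\theta=1$. Writing $\theta_1,\theta_2$ for the remaining slopes,

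$$v'/v=1+\epsilon(-5+6\theta_1+7\theta_2+e'),\qquad|e'|\le0.05 .$$

Also $|\hat v'|\le(1-6\epsilon)v+O(\epsilon^2v)$, the cell part contracts up to $O(\epsilon v)$, and $|\mathcal DY'^g|\le1.1\gamma_0v$. All the inequalities defining $\mathcal K$ thus hold strictly after one period. This proves (a).

If a state is in force, then for $\iota=1,2$ we have $\sigma_{j\iota}\ge0.24$ when it assigns mode $\iota$ to $j$, and $\sigma_{j\iota}\le-0.12$ otherwise. So $(\theta_1,\theta_2)$ is exactly $(0,0)$, $(1,0)$, or $(0,1)$ in modes $0,1,2$.

In each mode, $\Delta$ is therefore multiplied by one fixed matrix: $\widehat J^p$, followed by setting the first coordinates of the clipping pairs to zero. The calculation above shows that this matrix maps $\mathcal K\setminus\{0\}$ into the interior. Write its spectral radius as $e^{\epsilon\varrho_\iota}$. Its positive left eigenvector is bounded above and below on $\mathcal K$ by positive multiples of $v$. This gives the bounded error in (b), and the one-period estimate locates $\varrho_\iota$. ∎

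## Appendix D: The Simulation

The network is now fixed. Constants $O(1)$ may depend on it, but not on the input or the elapsed time. We consider tame orbits that start with $r\in[0,1]$, $|\vartheta|\le1$, $|w|_\infty\le D_0$, and all $\Delta_j\in\mathcal K\setminus\{0\}$.

By Lemma C1 and the choice of $D_0$, the bound on $w$ persists. While $s_{\rm halt}\le0.4$, the bounds on $r$ and $\vartheta$ persist too. Indeed, $\dot r=1-2r$ on $[0,1]$, and $\dot\vartheta$ points toward zero with magnitude at least $0.49$ when $|\vartheta|\ge\frac12$.

Call $-\log v_j$ the *depth* of register $j$. A draining register signals when $v_j$ first exceeds $1$. The controller *rests at* $i$ if $s_i$ is within $\eta_s$ of $1$ and every other $s_{i'}$ is within $\eta_s$ of $0$.

**Step 1: One transition.** While the controller rests at $i$ and no draining register has signaled, $\Phi_i=1$ and all other $\Phi_{i'}=0$. So it remains at rest.

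Suppose $j$ signals at time $t_0$, that $i\xrightarrow{j}i'$, and that every other register has depth at least $20$. We claim that the state stays regular, and that at time $t_0+2$ the controller rests at $i'$ with all registers below $1$.

By Lemma C2, the other registers stay below $1$ throughout this interval. No edge out of $i'$ has label $j$. Hence $\Phi$ vanishes at every state other than $i,i'$, and those variables stay within $\eta_s$ of zero.

Until $s_{i'}$ reaches $\frac14$, state $i$ remains in force, and $\log v_j$ increases at rate at least $0.9$. If this continues, $v_j$ reaches $2$ by time $t_0+0.8$, which makes $\Phi_{i'}=1$. So $s_{i'}$ reaches $\frac14$ in any case. From then on its own value keeps $\Phi_{i'}=1$, and once it exceeds $0.4$ it makes $\Phi_i=0$.

By (T), the controller rests at $i'$ by time $t_0+0.81$. Before this, $v_j$ has spent at most time $0.01$ above $2$, so it stays below $3$. Register $j$ now fills, and $v_j$ drops below $1$ within time $0.25$. This proves the claim. Every depth changes by $O(1)$ during the transition.

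**Step 2: One round.** Put

$$\Theta=\varrho_2/\varrho_1>1.7,\qquad\Xi=(\varrho_0/\varrho_2)^2>5 .$$

For each counter, let $H_{\rm D}$ and $H_{\rm I}$ be the depths of D and I minus the depth of O. Fix a large constant $H_0$. We show that the following conditions pass from the start of round $\mathsf n\ge0$ to the start of round $\mathsf n+1$:

- The controller rests at the correct instruction.
- All depths are nonnegative, and those of the first counter are at least $H_0$.
- Each counter, with current value $k$, satisfies

$$H_{\rm D},H_{\rm I}\ge4^{\mathsf n}H_0,\qquad\Big|\log_\Theta\frac{H_{\rm I}}{H_{\rm D}}-\big(k-\tfrac12\big)\Big|\le\tfrac14\big(1-2^{-\mathsf n-1}\big).\tag{D.1}$$

First consider the ideal motion, in which depths move at exactly the rates $-\varrho_\iota$ and transitions are instantaneous. Let $\mathrm{inc},\mathrm{dec}\in\{0,1\}$ indicate what the instruction does to a given counter. In its forward pass O signals first. Registers D and I follow after delays

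$$t_{\rm D}=\Theta^{\rm dec}H_{\rm D}/\varrho_2,\qquad t_{\rm I}=\Theta^{\rm inc}H_{\rm I}/\varrho_2 .$$

If $k'$ is the new counter value, then $\log_\Theta(t_{\rm I}/t_{\rm D})$ is within $\frac14$ of $k'-\frac12$. So I precedes D exactly when $k'=0$, and branches are taken correctly. Moreover, $|t_{\rm I}-t_{\rm D}|\ge(\Theta^{1/4}-1)H_0/\varrho_2$.

After this pass, O is deeper than D and I by $|\varrho_0|t_{\rm D}$ and $|\varrho_0|t_{\rm I}$. Common filling preserves these differences. The return pass reverses their signs and multiplies them by $|\varrho_0|/\varrho_2$. The new ideal gaps are therefore $\Xi\Theta^{\rm dec}H_{\rm D}$ and $\Xi\Theta^{\rm inc}H_{\rm I}$.

Signals within a pass are separated by at least a fixed positive multiple of $H_0$. The wait for the first signal of a pass is also at least such a multiple: its registers filled throughout the previous pass, or, for the first pass, are deep by hypothesis. Hence, at each ideal signal, every other register has depth at least a fixed positive multiple of $H_0$.

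Now compare the true and ideal motions signal by signal. By Lemma C2(b) and Step 1, each wait and transition multiplies the depth error by a bounded factor and adds $O(1)$. A round has $6C$ signals, so the error stays $O(1)$. For large $H_0$, induction over the signals shows that they occur in the ideal order and that Step 1 applies to each. Thus

$$H_{\rm D}^{\rm new}=\Xi\,\Theta^{\rm dec}H_{\rm D}+O(1),\qquad H_{\rm I}^{\rm new}=\Xi\,\Theta^{\rm inc}H_{\rm I}+O(1).$$

Both gaps grow by a factor of at least $4$. The error in (D.1) increases by $O(4^{-\mathsf n}/H_0)$, which is below the allowance $2^{-\mathsf n-4}$ for large $H_0$. The first counter fills throughout the last pass, so its depths end at least $\Xi H_0-O(1)\ge H_0$. The induction is complete.

**Step 3: The two outcomes.** If the machine never halts, the simulation continues forever. Then $\zeta_0$ stays near $1$ at every multiple of $p$, and the orbit does not converge to $0$.

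Suppose it halts. Within time $1/300$ of exceeding $0.4$, the variable $s_{\rm halt}$ exceeds $0.99$, and $r$ has changed by at most $0.02$. While $r\ge-3$, the transition completes, all registers fill, and $s_{\rm halt}$ stays near $1$. So (B.1) gives $\dot r\le-1$. For $r\le-2$, the same inequality holds regardless of the other variables.

Thus $r$ reaches $[-M-1,-M]$ within time $2M$. The field never pushes $\vartheta$ away from zero, so $|\vartheta|\le1+2M\eta+O(\epsilon)<2$ during this time. The state remains tame and in $\mathcal B$, and Lemma C1(b) gives convergence to $0$.

**Step 4: Initial states.** Define a base state by

$$r=\tfrac12,\quad\vartheta=0,\quad v_j^\pm=0,\quad\hat w=0,\quad Y^{\rm c}=0,\quad Y^g=-\tfrac32\bar\ell\delta^2e_1,$$

with $s$ the indicator of the initial controller state. All $\Delta_j$ vanish. All outputs lie strictly inside the clipping interval, and the required bounds on $\mathbf w$, $\hat w$, and $Y$ hold strictly. Replace this state by a nearby rational one with all $\Delta_j=0$.

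Fix a rational $\Delta^\circ\in\operatorname{int}\mathcal K$ and a large integer $N_0$. Add $2^{-N_j}\Delta^\circ$ to the plus half of register $j$. For a counter with initial value $k$, take

$$N_{\rm O}=N_0,\qquad N_{\rm D}=2N_0,\qquad N_{\rm I}=N_0+\big(\text{an integer within }1\text{ of }N_0\Theta^{k-1/2}\big).$$

Let $X^{(k)}$ be the resulting state for the counter values $(k,0,\dots,0)$. For one sufficiently large $N_0$, independent of $k$, all conditions for round $0$ hold strictly. They therefore hold on a neighborhood of $X^{(k)}$.

The number $\Theta$ is a ratio of logarithms of spectral radii. The entries of the matrices involved are rational polynomials in the entries of $\mathsf A_0$ and $\mathsf b$. If those are computable, so are $\Theta$ and $k\mapsto X^{(k)}$. This proves Theorem 4. ∎

**Step 5: Proof of Theorem 2.** In the trust model, each agent's base state is within $O(\delta)+o(1)$ of $\operatorname{Re}(\kappa\mathsf r)$ for some $|\kappa|\le1$, where $\mathsf r=(1,q/(z_0-c))^\top$. That point lies on the periodic solution of (2) driven by the trust signal with rescaled deviation $\operatorname{Re}(\kappa z_0^t)$.

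This trust signal stays in $[0,2]$, so the corresponding controversy is at least $(1-\gamma)\mu/(1-c)>0$. For small $\delta$ and $\epsilon$, the base state is therefore interior to $[0,2]^n\times[0,\infty)^n$.

Finally, the change of coordinates to $(T,S)$ is the same affine map for every agent. The rational approximations in Step 4 can thus be made in the $(T,S)$ coordinates, and the $X^{(k)}$ are rational shocks. ∎
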